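# Late Revisions in the Aggregation of Inductive Expertise

Claude

*Autonomous unpublished manuscript*

Suppose that at least n of m inductive inference machines succeed on a text, where m/2 < n < m, and that all m are defined on it. We determine exactly how often, in the worst case, a computable aggregator must change its conjecture after n of the machines have converged correctly. This is done for total recursive functions and for r.e. languages, with and without a finite margin of error. Whenever the number is finite, it is one more than the value of a version of the European tenure game. For exact identification of functions by a bare majority it is log₂ m + log₂ log₂ m + O(1).

## 1. INTRODUCTION

Suppose that you edit a handbook whose article on some phenomenon is compiled from the reports of several consultants. They watch a common stream of data and send you a new theory whenever they see fit. A majority of them will sooner or later reach correct theories and keep to them. You do not know who they are or when this will happen, and you cannot in general tell whether two theories are equivalent. Your article must also end up correct and stay unchanged.

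A new edition is easy to excuse while the consultants are still searching. It is harder to excuse once the majority has finished its work, since everything you need is then on your desk. How many such late editions must you be prepared to issue?

The setting is that of Osherson, Stob, and Weinstein (1986), cited below as OSW. They show that majority teams can be aggregated on total functions, and that on arbitrary languages exact aggregation requires a success ratio above 2/3. Their Proposition 6.B shows that an aggregator for majority teams cannot always converge as soon as its team does. In our terms, at least one *late revision* is needed.

The present paper finds the exact number for computable aggregators and teams in which n of m members succeed, m/2 < n < m (Proposition 3.A). Three consequences may be mentioned here.

1. For exact identification of functions, k late revisions suffice, for k = 1, …, 5, just when n/m is at least 2/3, 3/5, 4/7, 5/9, 8/15, respectively. For languages the ratios are 3/4, 5/7, 7/10, 9/13, 15/22.

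2. For exact identification the number is ⌊log₂(eR log₂ R) + o(1)⌋ as R → ∞, where e = 2.718…. Here R = n/(2n − m) for functions, and R = (2n − m)/(3n − 2m) for languages with n/m > 2/3.

3. If both team and aggregator are allowed finitely many errors, functions become exactly as costly as languages. No finite bound then exists for a bare majority, although OSW show that aggregation itself is possible.

Later work on teams, such as Pitt and Smith (1988) and Jain and Sharma (1995), is chiefly concerned with which collections can be identified. Mind changes are customarily counted from the beginning of the text, as in Case and Smith (1983). Here the count begins at a moment that the aggregator cannot recognize, and that may follow any number of mind changes by the team. We know of no result on this quantity beyond OSW's Proposition 6.B.

The game that governs the answer descends from the tenure game of Spencer (1994). Its "European" form is due to Doerr (2004), and the sharp asymptotics of that form are due to Gebauer, Szabó, and Tardos (2016). We use their theorem for the asymptotic formulas. Our main contribution is the exact correspondence between aggregation and the game.

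## 2. PRELIMINARIES

We follow the notation of OSW. N is the set of natural numbers, and ⟨·,·⟩ is a recursive bijection from N² onto N. The partial recursive functions have an acceptable indexing φ₀, φ₁, …. The domain of φ_p is W_p, and W_{p,s} is the finite part of W_p enumerated in s steps.

A *text* for an r.e. set L is an infinite listing of exactly the members of L, with repetitions and blanks permitted. We write rng(t) for the set of numbers in t, and t[s] for the initial segment of t of length s. SEQ is the set of such segments. 𝒯_RE is the class of all texts. 𝒯_svt is the class of texts for graphs {⟨x, F(x)⟩ | x ∈ N} of total recursive functions F.

An index p is *INT-correct* for L if W_p = L, and *FINT-correct* if W_p and L differ finitely. Let 𝒞 be INT or FINT. A partial recursive ψ *𝒞-identifies* t if ψ(t[s]) is defined for every s and is eventually constant at an index 𝒞-correct for rng(t). The least s from which it is constant is then denoted IP(ψ, t). We say that ψ *revises at time* s ≥ 1 if ψ(t[s]) ≠ ψ(t[s − 1]).

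A *team* T is an m-tuple of indices of machines. Its members are referred to as 1, …, m.

## 3. LATE REVISIONS AND THE TENURE GAME

**DEFINITION 3.A.** Fix 𝒞. A team T is *n-successful* on t if all its members are defined on every t[s] and at least n of them 𝒞-identify t. In that case IP_n(T, t) is the least s such that at least n members 𝒞-identify t with IP at most s. A revision is *late* if it occurs at a time greater than IP_n(T, t).

**DEFINITION 3.B.** Let ℰ ⊆ 𝒯_RE. Then Λ(𝒞, ℰ, n, m) is the least k for which some computable Θ: N^m × SEQ → N has the following property: whenever T is n-successful on t ∈ ℰ, the machine λσ.Θ(T, σ) 𝒞-identifies t with at most k late revisions. If there is no such k, then Λ = ∞.

For majority teams and INT, the efficient aggregation of OSW is aggregation with no late revisions.

**DEFINITION 3.C.** The *tenure game* is played with q chips, each having an *age*, initially 0. In each round Paul splits the chips into two parts, either of which may be empty. Carole chooses one part and resets its ages to 0. The ages in the other part increase by 1. For 1 ≤ g ≤ q, V(q, g) is the greatest k such that Paul can force a position in which at least g chips have age at least k.

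The case g = 1 is Doerr's game. Lemma 3.A below shows that V is finite. Whether Paul can attain a given k depends only on the ages truncated at k. This is a reachability game on a finite graph, so it is determined and V is computable.

Here is our main result.

**PROPOSITION 3.A.** *Let m/2 < n < m, 𝒞 ∈ {INT, FINT}, and ℰ ∈ {𝒯_svt, 𝒯_RE}. Let d = 1 if (𝒞, ℰ) = (INT, 𝒯_svt), and d = 2 otherwise. Put*

f = m − n,  c = m − df,  g = n − df.

(i) *If g ≥ 1, then Λ(𝒞, ℰ, n, m) = 1 + V(c − 1, g).*

(ii) *If g ≤ 0, then Λ(𝒞, ℰ, n, m) = ∞.*

The upper bound is Proposition 4.A and the lower bounds follow from Proposition 5.A. The symbols d, f, c, g keep these meanings in Sections 4 and 5. Note that c ≥ 1 and c − 1 ≥ g.

We first record two facts about the game. The weighting argument for (i) is a standard one, familiar from the solution of Problem 3 of the 2012 International Mathematical Olympiad.

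**LEMMA 3.A.**

(i) *If V(q, g) ≥ k ≥ 1, then q/g ≥ 2^{k+1}/(e(k + 1)).*

(ii) *V(q, g) is nondecreasing in q, and V(q, g) ≥ V(⌊q/g⌋, 1).*

*Proof.* (i) Let β = 2k/(k + 1), and let Φ be the sum of β^a over the ages a of the chips. The values of Φ after Carole's two possible replies add up to βΦ + q. By always choosing the smaller she maintains Φ ≤ q/(2 − β), which holds initially. Hence q/g ≥ (2 − β)β^k ≥ 2^{k+1}/(e(k + 1)).

(ii) Paul may ignore surplus chips, and he may move the chips in fixed bundles of g. ∎

## 4. AN OPTIMAL AGGREGATOR

Following OSW, call an aggregator *pure* if it sees only the past and present conjectures of the team. It sees neither their programs nor the text.

**PROPOSITION 4.A.** *Under the hypotheses of Proposition 3.A, let g ≥ 1. There is a computable pure aggregator that 𝒞-identifies every t ∈ ℰ on which its team is n-successful, with at most 1 + V(c − 1, g) late revisions.*

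The proof converts Carole's strategy into a sequence of voting rules. It relies on two definitions and a lemma. Write v = V(c − 1, g).

**DEFINITION 4.A.** A position with c − 1 chips is *safe* if Carole can play from it so that no position, including the first, has g chips of age greater than v.

Safety is decidable, and the initial position is safe. Permuting chips or lowering ages preserves safety. For every split of a safe position, at least one reply leads to a safe position.

**DEFINITION 4.B.** A *record* is a vector a ∈ N^m with exactly one zero entry.

(i) core(a) is the position with c − 1 chips obtained by deleting the zero and the df largest entries of a, and subtracting 1 from the rest.

(ii) Let z ∈ Z ⊆ {1, …, m}. The record a^{Z,z} has entry 0 at z, entry 1 at the other members of Z, and entry a_i + 1 at each i ∉ Z. Up to a permutation it does not depend on z, so we also write a^Z.

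(iii) Z is *decisive* for a if Z is nonempty and core(a^Z) is safe.

**LEMMA 4.A.** *Let core(a) be safe.*

(i) *Every superset of a decisive set is decisive.*

(ii) *If |Z ∪ Z′| ≥ c, then Z or Z′ is decisive.*

*Proof.* (i) If z ∈ Z ⊆ Y, then a^{Y,z} ≤ a^{Z,z} in every coordinate.

(ii) By (i) we may assume that Z and Z′ are disjoint and that their union has exactly c elements. Renumber so that 0 = a₁ < a₂ ≤ … ≤ a_m.

Let π be the increasing bijection from Z ∪ Z′ onto {1, …, c}. Then a_{π(i)} ≤ a_i. So, for nonempty Z and every j, the record a^Z has at most as many entries ≥ j as a^{πZ} has. Thus Z is decisive if πZ is, and likewise for Z′. We may therefore assume that Z ∪ Z′ = {1, …, c}.

For nonempty Z ⊆ {1, …, c}, core(a^Z) consists of |Z| − 1 zeros together with the numbers a_i for i ≤ c, i ∉ Z. Regard core(a) as having chips 2, …, c, chip i being of age a_i − 1. Then core(a^Z) is, up to order, the result of resetting Z − {1} and aging the other chips. This is immediate if 1 ∈ Z. If 1 ∉ Z, the entry a₁ = 0 supplies the remaining zero.

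If Z and Z′ are both nonempty, core(a^Z) and core(a^{Z′}) are thus the two outcomes of one split of core(a), so one of them is safe. If one set is empty, the other yields the all-zero position, which is safe. ∎

*Proof of Proposition 4.A.* Let h_i(s) be the conjecture of member i on t[s]. Member i is *flagged* at time s ≥ 1 if

(a) h_i(s) ≠ h_i(s − 1), or

(b) d = 1, and there are x and y ≠ y′ such that ⟨x, y⟩ ∈ W_{h_i(s),s} while ⟨x, y′⟩ ∈ W_{h_j(s),s} for at least n members j.

The aggregator works in *epochs*, each of which has a record with safe core. The first epoch begins at time 0, with record (0, 1, …, 1).

Suppose that an epoch begins at time r with record a. For u ∈ N let

Y_u = {i | u ∈ W_{h_i(r)}}.

Throughout the epoch the aggregator outputs one fixed index for the set

- H = {u | Y_u is decisive for a}, if d = 1;
- H = {u | Y_u − F is decisive for a, for every set F of at most f members}, if d = 2.

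By Lemma 4.A(i) these conditions are monotone in Y_u. So H is r.e., and an index for it can be computed from a and the h_i(r).

The next epoch begins at the first time s > r, if there is one, such that the set Z of members flagged at times in (r, s] is decisive for a. Some z ∈ Z is then flagged at time s itself. The new record is a^{Z,z} for the least such z. Its core is safe because Z is decisive.

Now let T be n-successful on t ∈ ℰ. Put L = rng(t) and s₀ = IP_n(T, t). Let G be a set of n members that 𝒞-identify t with IP at most s₀.

**CLAIM 1.** *At most v + 1 epochs begin after time s₀.*

*Proof of Claim 1.* No member of G is flagged after s₀. For (a) this is clear. In (b), the n members j would include one from G, since 2n > m. Both ⟨x, y⟩ and ⟨x, y′⟩ would then belong to the graph L, which is impossible.

Hence the first epoch that begins after s₀ gives every member of G an entry of at least 1, and each later epoch increases these entries by 1. In the kth such epoch the n members of G have entries of at least k. The core then has at least n − df = g chips of age at least k − 1. Since it is safe, k − 1 ≤ v.

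So there is a last epoch. Let H be its conjectured set, and let Z be the set of all members flagged after it begins. Then Z is not decisive. Every member of G − Z already held its final conjecture when the epoch began.

**CLAIM 2.** *The index output in the last epoch is 𝒞-correct for L.*

*Proof of Claim 2.* Suppose that d = 1, so that c = n. The union of G − Z and Z has at least c members, so G − Z is decisive by Lemma 4.A(ii). Hence L ⊆ H.

If u = ⟨x, y⟩ ∉ L, then L contains some ⟨x, y′⟩ with y′ ≠ y, and the final conjectures of all members of G enumerate it. Each member of Y_u therefore either changes its conjecture during the epoch or is eventually flagged under (b). So Y_u ⊆ Z and u ∉ H.

Suppose that d = 2, so that c = n − f. Consider any u on which the final conjectures of all members of G agree with L. This covers every u for INT, and all but finitely many for FINT.

If u ∈ L and |F| ≤ f, the union of G − Z − F and Z has at least c members. So G − Z − F is decisive, and so is its superset Y_u − F. Thus u ∈ H. If u ∉ L, take F to be the complement of G. Then Y_u − F ⊆ Z, so u ∉ H.

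The aggregator revises only when an epoch begins, so the two claims prove the proposition. ∎

Decisive sets play the part of quorums in fault-tolerant computing. The distinction between d = 1 and d = 2 parallels that between the dissemination and masking quorum systems of Malkhi and Reiter (1998).

## 5. A TEAM THAT FORCES LATE REVISIONS

One fixed team of each size gives the matching lower bound, even against machines designed for that team alone. It reads its conjectures from the data, in the manner of the self-describing classes of Blum and Blum (1975) and Case and Smith (1983).

**DEFINITION 5.A.** The number ⟨x, 2 + ⟨i, p⟩⟩ *announces p to member i at x*. In the team U_m, member i responds to σ as follows. Among the pairs (x, p) such that some element of rng(σ) announces p to i at x, it takes the lexicographically greatest and outputs p. If there is no such pair, it outputs 0.

The members of U_m are total and depend only on rng(σ). The next proposition also shows that no recursive grace period lowers the count.

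**PROPOSITION 5.A.** *Assume the hypotheses of Proposition 3.A. Let k = 1 + V(c − 1, g) if g ≥ 1, and let k be arbitrary otherwise. Let b be a nondecreasing recursive function with b(s) ≥ s. Suppose that a partial recursive ψ 𝒞-identifies every text in ℰ on which U_m is n-successful.*

*Then there is t ∈ ℰ, 𝒞-identified by all members of U_m, on which ψ revises at least k times after time b(IP_n(U_m, t)). Except when (𝒞, ℰ) = (INT, 𝒯_RE), t can be taken to list the graph of a function in increasing order of argument.*

*Proof.* The case (FINT, 𝒯_RE) follows from the case (FINT, 𝒯_svt). We call the two cases with ℰ = 𝒯_svt the *function cases*, and (INT, 𝒯_RE) the *language case*.

In the function cases, every sequence that we consider will list a function on an initial segment of N in increasing order. In all cases ψ is defined on every sequence τ that we consider. Indeed, by the recursion theorem τ extends to a text in ℰ whose last announcement to each member, made at a sufficiently large argument, names an index for the range of that text. U_m is n-successful on this text.

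By the recursion and s-m-n theorems, the construction may use an infinite recursive supply of distinct *fresh programs*, each of which enumerates exactly what the construction puts into it.

Members 1, …, c are *active*. The other df members are *reserved*. If d = 2, divide the reserved members into sets B₀ and B₁ of size f. If d = 1, put B₀ = B₁ = ∅. In either case c + |B_j| = n.

The construction proceeds in rounds. Between rounds we have a sequence σ and a finite set D ⊇ rng(σ) satisfying the following conditions.

(1) In the function cases, D = rng(σ).

(2) If 𝒞 = INT, everything so far put into a program conjectured by a member on σ belongs to D.

Three operations are used to extend a sequence.

- To *append the value y* is to append ⟨x, y⟩, where x is the least number exceeding all first coordinates in D and in the sequence at hand.
- To *call* member i is to append the value 2 + ⟨i, p⟩ for a fresh p, producing a sequence of some length s, and then to append the value 0 until the length is at least b(s).
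- To *flush* is, in the language case, to append for each member a value announcing its present conjecture again, and then to list the elements of D. In the function cases flushing does nothing.

A call changes the conjecture of the called member only. A flush changes no conjecture, because the repeated announcements have larger arguments than any element of D.

We begin with D empty and call every member once. Let σ be the resulting sequence, and set D = rng(σ).

A *round* starts from a partition of the active members into sets A₀ and A₁. It ends by *adopting* an extension of σ from one of two branches.

*Step 1.* For j = 0, 1, form τ_j from σ by calling the members of A_j in turn. Evaluate ψ at the end of each call. If some value differs from ψ(σ), choose a branch where this happens, and adopt it up to the end of the first such call. Otherwise go to Step 2.

*Step 2.* Let t^j be the text obtained from τ_j by flushing and then appending the value j forever. Let P_j consist of the n programs conjectured on τ_j by the active members and the members of B_j. These are the fresh programs of A_j, the old programs of A_{1−j}, and the programs of B_j. Hence P₀ and P₁ are disjoint.

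At stage s = 1, 2, …, evaluate ψ, for both j, on the segment of t^j that extends τ_j by s entries. If either value differs from ψ(σ), adopt one such segment. Otherwise, for both j, put the range of the jth segment into every program in P_j, and go on to the next stage.

The adopted sequence is the new σ. In the function cases its range is the new D. In the language case, add to D this range and everything so far put into any program.

**CLAIM 1.** *Every round ends, and it preserves* (1) *and* (2).

*Proof of Claim 1.* Suppose that Step 2 runs forever. Each program in P_j then enumerates rng(t^j) together with its earlier, finite content. For INT that content lies in D ⊆ rng(t^j), by (2). So U_m is n-successful on both t⁰ and t¹, and both lie in ℰ. But ψ converges to ψ(σ) on both, and their ranges differ infinitely. This is a contradiction.

Condition (1) is immediate, as is (2) in the language case. It remains to check (2) for (INT, 𝒯_svt). Step 1 puts nothing into any program. If branch j is adopted in Step 2, the active members hold the programs in P_j, which in this round have received only data from the adopted sequence. The programs of the reserved members are still empty. This proves the claim.

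The *last block* of a round is its final call if it ended in Step 1, and its final entry otherwise. By construction, ψ revises within the last block of every round.

The *seniority* of a member is the number of completed rounds whose last block comes after that member's most recent call in σ. A round that adopts branch j affects seniorities as follows.

(3) The seniority of every member outside A_j increases by 1.

(4) Every member then has seniority at least 1, unless the last block was a call to that member.

**CLAIM 2.** *The partitions can be chosen effectively so that, after finitely many rounds, n members have seniority at least k.*

*Proof of Claim 2.* The seniority of a reserved member is the number of completed rounds. If g ≤ 0, there are at least n reserved members, and any k rounds will do.

Suppose that g ≥ 1. Play one round with any partition. By (4) we can name one active member the *spare* so that the other c − 1 have seniority at least 1. Give each of these a chip of age 0. We shall keep the seniority of each chip's holder greater than the age of the chip.

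Follow a strategy for Paul that attains V(c − 1, g). When it splits the chips into X₀ and X₁, let A₀ consist of the spare and the holders of X₀, and let A₁ consist of the holders of X₁. If branch j is adopted, treat this as Carole's resetting X_j.

The holders of X_{1−j} keep pace with their chips, by (3). The holders of X_j need only seniority 1. By (4) at most one of them lacks it, and in that event the spare has it. That holder then hands its chip to the spare and becomes the new spare.

Eventually g chips have age at least k − 1, so their holders have seniority at least k. At least k rounds have then been played, so the df reserved members also have seniority at least k. Since g + df = n, the claim follows.

Once the situation of Claim 2 is reached, let t be obtained from σ by flushing and then appending the value 0 forever. Put rng(t) into the present program of every member. All members 𝒞-identify t, by (2) for INT and by the finiteness of earlier contents for FINT.

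Consider n members of seniority at least k, and let s be the latest time at which one of them changes its conjecture. Then IP_n(U_m, t) ≤ s. The call responsible for that change lasts at least until time b(s), and it precedes the last block of each of the final k rounds. Each of these blocks contains a revision by ψ. ∎

Taking b(s) = s and ψ = λσ.Θ(U_m, σ) completes the proof of Proposition 3.A. Since the aggregator of Section 4 is pure, we also have the following.

**COROLLARY 5.A.** *In the cases covered by Proposition 3.A, Λ is unchanged if aggregators are required to be pure.*

## 6. CRITICAL RATIOS AND GROWTH

Throughout this section m/2 < n < m, and 𝒞, ℰ, and d are as in Proposition 3.A. The smallest values of Λ depend only on the success ratio.

**PROPOSITION 6.A.** *Λ(𝒞, ℰ, n, m) ≥ 1. For 1 ≤ k ≤ 5, Λ(𝒞, ℰ, n, m) ≤ k if and only if n/m is at least the number shown below.*

| k | 1 | 2 | 3 | 4 | 5 |
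|---|---|---|---|---|---|
| d = 1 | 2/3 | 3/5 | 4/7 | 5/9 | 8/15 |
| d = 2 | 3/4 | 5/7 | 7/10 | 9/13 | 15/22 |

The proof rests on a calculation in the game. Let r₁, …, r₅ be 2, 3, 4, 5, 8.

**LEMMA 6.A.** *For 1 ≤ k ≤ 5 and 1 ≤ g ≤ q, V(q, g) ≥ k if and only if q ≥ r_k·g.*

*Proof.* We first give Carole's strategies. By monotonicity we may take q = r_k·g − 1.

Let k ≤ 4, so that q = (k + 1)g − 1. In each round Carole selects 2g − 1 oldest chips and resets a part containing at least g of them. Let y_j be the number of chips of age at least j before the round. If y_j ≥ 2g − 1, at least g of these chips are reset. Otherwise they are all selected, and at most g − 1 survive. So the new value of y_{j+1} is at most max(y_j − g, g − 1). By induction y_j < (k + 1 − j)g always holds for 0 ≤ j ≤ k. In particular y_k < g.

Let k = 5. Carole divides the play into phases of three rounds. She always resets a part containing at least half of the chips not yet reset in the current phase. At most q/8 < g chips survive a whole phase, and any five consecutive rounds contain a whole phase.

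For Paul, Lemma 3.A(ii) reduces the problem to g = 1 and q = r_k. We write a position together with a split as two strings of ages separated by a bar. In each list below, both outcomes of each split either contain age k or, after sorting, dominate an earlier position of the same list. For example, the outcomes of 21|200 are 32000 and 31100.

```
k = 1:  0|0

k = 2:  1|10  1|00  0|00

k = 3:  2|200  2|110  2|100  10|10  00|00

k = 4:  3|3000  3|2200  3|2110  3|2100  22|210  3|1110
        3|2000  21|210  3|1100  21|200  21|110  3|1000
        20|110  20|100  10|100  00|000

k = 5:  4|4000000  33|330000  4|2222000  4|3111100  33|320000
        4|3200000  321|22210  4|2111100  33|310000  2220|2220
        4|1111110  4|3000000  32|310000  2210|2210  32|111100
        32|210000  2110|2110  32|110000  2100|2100  1100|1100
        0000|0000
```

By induction along each list, Paul can force age k from every position in it. Each list ends with the initial position. ∎

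*Proof of Proposition 6.A.* If g ≤ 0, then d = 2, n/m ≤ 2/3, and Λ = ∞, in agreement with the table. Otherwise Λ = 1 + V(c − 1, g) ≥ 1. By the lemma, Λ ≤ k if and only if c − 1 < r_k·g, that is, c ≤ r_k·g. For d = 1 this reads n/m ≥ r_k/(2r_k − 1). For d = 2 it reads n/m ≥ (2r_k − 1)/(3r_k − 2). ∎

The first four ratios for d = 1 coincide with the first cut points found by Freivalds (1979) for probabilistic finite identification (see Ambainis, 2001). His sequence continues with 6/11, so the agreement ends at the fifth term.

For large values we use the following theorem.

**THEOREM** (Gebauer, Szabó, and Tardos, 2016, Theorem 1.7 together with their estimate for (k, d)-trees). *Let q_k be the least number of chips with which Paul can force some chip to age k. Then q_k = (1 + o(1))·2^{k+1}/(ek) as k → ∞.*

**PROPOSITION 6.B.** *Let g ≥ 1 and R = c/g. As R → ∞, uniformly in n and m,*

Λ(𝒞, ℰ, n, m) = ⌊log₂(eR log₂ R) + o(1)⌋.

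*Proof.* We have V(c − 1, g) = Λ − 1. By Lemma 3.A(ii), (c − 1)/g < q_Λ, so Λ → ∞ with R. Lemma 3.A(i) and the theorem now give

2^Λ/(eΛ) ≤ (c − 1)/g < (1 + o(1))·2^{Λ+1}/(eΛ).

The middle term lies between R − 1 and R. Hence Λ = (1 + o(1)) log₂ R. Taking logarithms, we obtain

Λ − o(1) ≤ log₂(eR log₂ R) ≤ Λ + 1 + o(1). ∎

**COROLLARY 6.A.** *For exact identification of total recursive functions by a majority of m machines, m odd and at least 3, the optimal number of late revisions is 1 + V((m − 1)/2, 1). For m = 3, 5, 7, 9, 11, 13, 15 it is 1, 2, 3, 4, 5, 5, 5. In general it is log₂ m + log₂ log₂ m + O(1).*

*Proof.* Here g = 1 and R = c = (m + 1)/2. ∎

## 7. CONCLUDING REMARKS

An aggregator that was told the moment IP_n could take a majority vote among the conjectures of that moment and never revise again. The whole cost computed above is thus the cost of not knowing when the team has finished. By Corollary 5.A, access to the data and to the members' programs does nothing to reduce it in the worst case.

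Two questions remain open. Proposition 6.A shows that min(Λ, 6) depends on n and m only through n/m. We do not know whether the same is true of Λ itself. By Proposition 3.A this is a question about V alone. We also do not know the optimal expected number of late revisions for an aggregator that may toss coins.

## REFERENCES

AMBAINIS, A. (2001), Probabilistic inductive inference: A survey, *Theoret. Comput. Sci.* **264**, 155–167; arXiv:cs/9902026.

BLUM, L., AND BLUM, M. (1975), Toward a mathematical theory of inductive inference, *Inform. Control* **28**, 125–155.

CASE, J., AND SMITH, C. (1983), Comparison of identification criteria for machine inductive inference, *Theoret. Comput. Sci.* **25**, 193–220.

DOERR, B. (2004), European tenure games, *Theoret. Comput. Sci.* **313**, 339–351.

FREIVALDS, R. (1979), Finite identification of general recursive functions by probabilistic strategies, *in* "Fundamentals of Computation Theory" (L. Budach, Ed.), Akademie-Verlag, Berlin.

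GEBAUER, H., SZABÓ, T., AND TARDOS, G. (2016), The Local Lemma is asymptotically tight for SAT, *J. ACM* **63**, No. 5, Article 43; arXiv:1006.0744.

JAIN, S., AND SHARMA, A. (1995), On aggregating teams of learning machines, *Theoret. Comput. Sci.* **137**, 85–108.

MALKHI, D., AND REITER, M. (1998), Byzantine quorum systems, *Distrib. Comput.* **11**, 203–213.

OSHERSON, D., STOB, M., AND WEINSTEIN, S. (1986), Aggregating inductive expertise, *Inform. Control* **70**, 69–95.

PITT, L., AND SMITH, C. (1988), Probability and plurality for aggregations of learning machines, *Inform. Comput.* **77**, 77–92.

SPENCER, J. (1994), Randomization, derandomization and antirandomization: Three games, *Theoret. Comput. Sci.* **131**, 415–429.
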